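\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),font=\normalfont\bfseries,leftmargin=0.9cm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\ox}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hr}{\widehat{\varrho}}

\title{ItsDEAL revisited: A short proof of global and linear convergence\\ for weakly convex optimization}
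\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Kabgani and Ahookhosh for ItsDEAL, an inexact descent method for the high-order Moreau envelope (HOME) of a weakly convex function. The proof has two steps: (i) sum the descent inequality from the first iteration at which the residual is at most $t$; and (ii) integrate the result against $dt/t^2$. It uses neither a corrected Lyapunov sequence nor a division of the iterations into cases, and it needs only the classical Kurdyka--{\L}ojasiewicz (KL) inequality at one cluster point. The linear rate follows from the same summed inequality. The proof requires one explicit summability condition on the errors, which the original hypotheses imply and which is sharp in the quadratic case. We also prove the underlying smoothness of HOME, with twice the original H\"older exponent.
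\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \varphi(x),
\end{equation}
in which the cost $\varphi:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc), and \textit{weakly convex}; see \cite{DD19} for background and applications. One way to handle a nonsmooth cost is to minimize its \textit{high-order Moreau envelope} (HOME), in which the usual quadratic penalty is replaced by a $p$th power \cite{ItsOPT,KAdiff}. Kabgani and Ahookhosh \cite{ItsDEAL} proposed the \textit{inexact two-level smoothing descent algorithm} (ItsDEAL) for this purpose. At iteration $k$, it evaluates HOME up to an error $\eps_k$ and takes a step based on an approximate gradient.

The main convergence result of \cite[Section~4.5]{ItsDEAL} says that, under the \textit{Kurdyka--{\L}ojasiewicz} (KL) property and a condition on the tails of the errors, the whole sequence converges to a proximal fixed point. A companion theorem gives an R-linear rate for a suitable KL exponent. Both are restated in Corollary~\ref{cor:original}.

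The difficulty is that the function values need not decrease. The classical argument \cite{AMA05,ABS13} applies the desingularizing function $\phi$ to the objective gap and telescopes. With errors, the decreasing quantity is the gap plus the tail of the errors, whereas the KL inequality concerns the gap alone. Li, Milzarek, and Qiu \cite{LMQ23} separate the two terms by assuming a two-sided KL inequality and \textit{quasi-additivity} of $1/\phi'$; see also \cite{QMLM24} for power functions $\phi$. The proofs in \cite{ItsOPT,ItsDEAL} follow this route. Another approach stores the errors in an auxiliary variable and uses the KL property of a lifted function; see \cite{SJCZ17,XLP26}.

The closest recent work is that of Mordukhovich and P\'erez-Aros \cite{MPA26} on inexact proximal random reshuffling. As they describe it, their proof treats separately the iterations where the corrected gap dominates the error tail and those where the tail dominates. They need no quasi-additivity, assume a one-sided inequality at a single cluster point, and use an error condition independent of $\phi$. These three features are therefore not new here. Their theorem concerns a different method, with a quadratic descent inequality. Our contribution is an argument that needs neither the corrected gap nor the two classes of iterations, and that is the same for every descent exponent.

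Our argument draws on some older ideas. Bounding the remaining dissipation by the current one, at the times spent near a cluster point, goes back at least to Feireisl and Simondon \cite{FS00}, for parabolic equations and power-type inequalities. Formulations of the KL property as an integrability condition appear in \cite{BDLM10}. The integration over thresholds is the layer-cake formula \cite{LL01}, and the last step, which traps the iterates near the cluster point, is standard \cite{AMA05,ABS13}.

\subsection{Contribution}
The paper contains three results.
\begin{description}
\item[(i)] (\textbf{A short proof of global and linear convergence})
We write the KL inequality as an upper bound on the objective gap (Lemma~\ref{lem:KL}), so that the errors can simply be added to it. Global convergence then follows by integrating one inequality (Theorem~\ref{th:global}), and the linear rate from a one-line recursion (Theorem~\ref{th:linear}). Unlike the proofs in \cite[Appendices~C.5 and~C.6]{ItsDEAL}, we do not first establish convergence of the function values, constancy on the cluster set, or a uniformized KL inequality. Nor do we distinguish ranges of the descent exponent or zero and nonzero gaps.

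\item[(ii)] (\textbf{An explicit condition on the errors})
For the descent exponent $1+\vartheta$, the proof requires $\sum_k\eps_k^{\vartheta/(1+\vartheta)}<\infty$. The hypotheses of \cite{ItsDEAL} imply this condition, so the original theorems follow at full strength (Corollary~\ref{cor:original}). For $\vartheta=1$, it is the condition $\sum_k\sqrt{\eps_k}<\infty$ familiar from convex optimization \cite{SLB11}, and Example~\ref{ex:sharp} shows that it is sharp.

\item[(iii)] (\textbf{Smoothness of HOME})
So that no result of \cite{ItsDEAL} is used, we also prove its theorems on differentiability and weak smoothness of HOME, with better exponents (Theorem~\ref{th:home}).
\end{description}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation and rewrites the KL inequality. Section~\ref{sec:home} treats the smoothness of HOME. Section~\ref{sec:deal} recalls ItsDEAL and proves its convergence, and Section~\ref{sec:conc} comments on the scope of the argument. Two proofs that are independent of this argument are placed in the appendices.

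\section{Preliminaries and notation}\label{sec:prelim}
We equip $\R^n$ with the standard inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$, and write $\mb(x;r)$ for the open ball of radius $r$ about $x$. Indices range over $\Nz:=\{0,1,2,\dots\}$. For $\rho>0$, a function $\psi$ is \textit{$\rho$-weakly convex} when $\psi+\frac{\rho}{2}\|\cdot\|^2$ is convex. For $p>1$, the function $\frac1p\|\cdot\|^p$ is continuously differentiable, and its gradient is $J(u):=\|u\|^{p-2}u$, with $J(0):=0$.

\begin{fact}[H\"older continuity of $J$]\label{fact:J}
\textup{\cite[Theorem~6.3]{RN20}}
If $p\in(1,2]$, then $\|J(u)-J(v)\|\le 2^{2-p}\|u-v\|^{p-1}$ for all $u,v\in\R^n$.
\end{fact}

A \textit{desingularizing function} is a continuous concave function $\phi:[0,\eta)\to[0,+\infty)$, with $\eta\in(0,+\infty]$, that vanishes at $0$ and has a continuous positive derivative on $(0,\eta)$.

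\begin{definition}[Kurdyka--{\L}ojasiewicz property]\label{def:KL}
Let $\psi$ be continuously differentiable near $\ox$. It has the \textit{KL property} at $\ox$ if, for some desingularizing function $\phi$,
\[
\phi'\bigl(\psi(x)-\psi(\ox)\bigr)\,\|\nabla\psi(x)\|\ge1
\]
for all $x$ near $\ox$ with $0<\psi(x)-\psi(\ox)<\eta$. It has \textit{KL exponent} $\theta\in(0,1)$ at $\ox$ if one can take $\phi(s)=cs^{1-\theta}$ with $c>0$.
\end{definition}

The definition in \cite{ItsDEAL} has $|\psi(x)-\psi(\ox)|$ in place of $\psi(x)-\psi(\ox)$, and hence implies this one. We use the property only in the following form.

\begin{lemma}[KL property as a bound on the gap]\label{lem:KL}
Let $\psi$ have the KL property at $\ox$. There are an open ball $U$ centered at $\ox$ and a non-decreasing function $m:[0,+\infty)\to[0,+\infty)$ such that
\begin{equation}\label{eq:KL}
\psi(x)-\psi(\ox)\le m\bigl(\|\nabla\psi(x)\|\bigr)\quad\forall x\in U,
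\qquad M:=\int_0^\infty m(t)\,\frac{dt}{t^2}<\infty .
\end{equation}
If $\phi(s)=cs^{1-\theta}$, then moreover $m(t)\le(ct)^{1/\theta}$.
\end{lemma}
\begin{proof}
Fix $\eta_0\in(0,\eta)$. Take $U$ so small that Definition~\ref{def:KL} applies on $U$ and $\psi<\psi(\ox)+\eta_0$ there. Let $m(t)$ be the length of the interval
\[
I(t):=\{s\in(0,\eta_0)\mid t\phi'(s)\ge1\}.
\]
Let $x\in U$. Since $\phi'$ is non-increasing, the KL inequality shows that $I(\|\nabla\psi(x)\|)$ contains every $s$ with $0<s<\psi(x)-\psi(\ox)$. This is the first claim. Exchanging the integrals gives
\[
M=\int_0^{\eta_0}\int_{1/\phi'(s)}^\infty\frac{dt}{t^2}\,ds=\int_0^{\eta_0}\phi'(s)\,ds=\phi(\eta_0).
\]
Finally, if $\phi(s)=cs^{1-\theta}$, then $s\in I(t)$ implies $s^\theta\le ct$.
\end{proof}

\section{Smoothness of the high-order Moreau envelope}\label{sec:home}
This section introduces the function that ItsDEAL minimizes and gives its gradient.

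\begin{definition}[HOPE and HOME]
Let $p>1$, $\gamma>0$, and $h:=\frac1{p\gamma}\|\cdot\|^p$. The \textit{high-order proximal operator} (HOPE) and the \textit{high-order Moreau envelope} (HOME) of $\varphi$ are
\[
P(x):=\operatorname*{arg\,min}_{y\in\R^n}\,\{\varphi(y)+h(x-y)\},
\qquad
F(x):=\inf_{y\in\R^n}\,\{\varphi(y)+h(x-y)\}.
\]
In \cite{ItsDEAL}, they are denoted by $\mathbf{prox}^p_{\gamma\varphi}$ and $\varphi^p_\gamma$.
\end{definition}

\begin{theorem}[Differentiability and weak smoothness of HOME]\label{th:home}
Let $p\in(1,2]$, and let $\varphi$ be proper, lsc, and $\rho$-weakly convex, with $\varphi(0)<+\infty$ and $\varphi+\ell\|\cdot\|^p\ge\ell_0$ for some $\ell\ge0$ and $\ell_0\in\R$. Suppose that $r,\gamma>0$ satisfy $\ell p\gamma<2^{1-p}$ and
\[
\kappa:=p-1-\gamma\rho\,(r+\tau)^{2-p}>0,
\qquad\text{where}\quad
\tau:=\left(\frac{2r^p+p\gamma(\varphi(0)-\ell_0)}{2^{1-p}-\ell p\gamma}\right)^{1/p}.
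\]
Then:
\begin{enumerate}
\item $P$ has nonempty values, and $F$ is finite and continuous on $\R^n$;
\item on $\mb(0;r)$, the map $P$ is single-valued and Lipschitz continuous with constant $1/\kappa$;
\item on $\mb(0;r)$, the function $F$ is differentiable, and its gradient
\begin{equation}\label{eq:grad}
\nabla F(x)=\tfrac1\gamma J\bigl(x-P(x)\bigr)
\end{equation}
is H\"older continuous with exponent $p-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:home}.
\end{proof}

\begin{remark}[Comparison with earlier statements]\label{rem:home}
In \cite[Section~3.1]{ItsDEAL}, it is assumed that $\gamma<\gamma_{\max}$, $\ell p\gamma_{\max}<2^{1-p}$, and $\gamma<\frac{p-1}{\rho}(r+\widehat\tau)^{p-2}$. Here $\widehat\tau$ is $\tau$ with $\gamma_{\max}$ in place of $\gamma$ or, in the lower-bounded case $\ell=0$, an upper bound for that number. Since $\widehat\tau\ge\tau$, these hypotheses imply ours. On a ball, our conclusions imply the H\"older exponents $\frac12$ for $P$ and $\frac{p-1}2$ for $\nabla F$ obtained there. For convex $\varphi$, the exponents $1$ and $p-1$ are proved by Kabgani, Zamani, and Ahookhosh \cite[Theorems~8 and~9]{KZA26}. Like theirs, our proof cancels a factor common to the upper and lower bounds on the increments of $J$.
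\end{remark}

\section{ItsDEAL: Convergence analysis}\label{sec:deal}
We first recall the algorithm, then extract three estimates from it, and finally deduce convergence from these estimates.

\subsection{Inexact oracle and algorithm}
By Remark~\ref{rem:home}, the standing hypotheses of \cite[Section~4.1]{ItsDEAL} imply the following ones.

\begin{assumption}\label{ass:basic}
For problem \eqref{eq:problem}, suppose that:
\begin{enumerate}
\item $\varphi$, $p$, $r$, and $\gamma$ are as in Theorem~\ref{th:home};
\item $\{\eps_k\}$ and $\{\delta_k\}$ are nonnegative and non-increasing, with $\overline\eps:=\sum_k\eps_k<\infty$ and $\delta_k\to0$;
\item for a fixed $\mu\in(0,1)$, the lower level returns at $x^k\in\mb(0;r)$ a point $y^k$ with
\begin{align}
\|y^k-P(x^k)\|&\le\min\{\delta_k,\ \mu\|x^k-y^k\|\},\label{eq:dist}\\
f_k:=\varphi(y^k)+h(x^k-y^k)&\le F(x^k)+\eps_k.\label{eq:value}
\end{align}
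\end{enumerate}
\end{assumption}

The oracle consists of the inexact value $f_k$ and the inexact gradient $g^k:=\frac1\gamma J(x^k-y^k)$. Note that $f_k\ge F(x^k)$ by the definition of $F$. Algorithm~\ref{alg:deal} is \cite[Algorithm~2]{ItsDEAL} in this notation, with the stopping test omitted.

\begin{algorithm}[ht]
\caption{ItsDEAL (Kabgani and Ahookhosh \cite{ItsDEAL})}\label{alg:deal}
\begin{algorithmic}[1]
\State \textbf{Input} A point $x^0$ such that $\mathcal S:=\{x\mid F(x)\le F(x^0)+2\overline\eps\}\subseteq\mb(0;r)$, and positive constants $\vartheta,c_1,c_2,\varrho,\varsigma,\hr$ with $2^{2-p}\mu^{p-1}c_2<c_1$.
\For{$k=0,1,2,\dots$}
\State Obtain $f_k$ and $g^k$ from the oracle; \Comment{lower level}
\State Take $d^k$ with $\langle g^k,d^k\rangle\le-c_1\|g^k\|^{1+\vartheta}$ and $\|d^k\|\le c_2\|g^k\|^\vartheta$; \Comment{upper level}
\State Take $\alpha_k\in[\varrho,\varsigma]$ such that $x^{k+1}:=x^k+\alpha_kd^k$ lies in $\mathcal S$ and
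\begin{equation}\label{eq:descent}
f_{k+1}\le f_k-\hr\,\|g^k\|^{1+\vartheta}+\eps_{k+1}.
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

From now on, $\{x^k\}$ is a sequence generated by Algorithm~\ref{alg:deal}.

\subsection{Subsequential convergence}
We combine the inexact gradient and the error into one \textit{residual} $q_k$, and name the exponent that occurs throughout:
\[
q_k:=\hr\,\|g^k\|^{1+\vartheta}+\eps_k,\qquad \nu:=\frac1{1+\vartheta}.
\]

\begin{proposition}[Residual estimates and subsequential convergence]\label{prop:basic}
Let Assumption~\ref{ass:basic} hold. There is $C>0$ such that, for all $k$,
\begin{equation}\label{eq:res}
\|\nabla F(x^k)\|\le Cq_k^{\nu},\qquad \|x^{k+1}-x^k\|\le Cq_k^{1-\nu}.
\end{equation}
The sequence $\{x^k\}$ has cluster points. Each cluster point $\ox$ lies in $\mb(0;r)$, is a proximal fixed point, i.e., $P(\ox)=\ox$, and satisfies
\begin{equation}\label{eq:tail}
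\sum_{j\ge k}q_j\le F(x^k)-F(\ox)+2\sum_{j\ge k}\eps_j\qquad\forall k\in\Nz.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:dist}, $\|x^k-P(x^k)\|\le2\|x^k-y^k\|$, so \eqref{eq:grad} gives $\|\nabla F(x^k)\|\le2\|g^k\|$. Moreover, $\|x^{k+1}-x^k\|\le\varsigma c_2\|g^k\|^\vartheta$. Since $\|g^k\|\le(q_k/\hr)^\nu$ and $\nu\vartheta=1-\nu$, we obtain \eqref{eq:res}.

The iterates lie in $\mathcal S\subseteq\mb(0;r)$, which is compact because $F$ is continuous. Thus cluster points exist and lie in $\mathcal S$. Summing \eqref{eq:descent} and using \eqref{eq:value} and $f_N\ge F(x^N)$, we get
\[
\hr\sum_{j=k}^{N-1}\|g^j\|^{1+\vartheta}\le F(x^k)-F(x^N)+\sum_{j=k}^{N}\eps_j\qquad\forall N>k.
\]
Let $N\to\infty$ along a subsequence with $x^N\to\ox$, and add $\sum_{j\ge k}\eps_j$ to both sides. This gives \eqref{eq:tail}. In particular, $q_k\to0$. Hence $\nabla F(\ox)=0$ by \eqref{eq:res}, and $P(\ox)=\ox$ by \eqref{eq:grad}.
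\end{proof}

\subsection{Global and linear convergence}
We now give the main argument.

\begin{theorem}[Global convergence]\label{th:global}
Let Assumption~\ref{ass:basic} hold, let $F$ have the KL property at some cluster point $\ox$ of $\{x^k\}$, and suppose that
\begin{equation}\label{eq:summable}
\sum_k\eps_k^{1-\nu}<\infty.
\end{equation}
Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to the proximal fixed point $\ox$.
\end{theorem}
\begin{proof}
Take $U$, $m$, and $M$ from Lemma~\ref{lem:KL}, and let $K:=\{k\mid x^k\in U\}$. For every $t>0$, we claim that
\begin{equation}\label{eq:key}
\sum_{j\in K:\ q_j^\nu\le t}q_j\ \le\ m(Ct)+2\sum_{j:\ \eps_j^\nu\le t}\eps_j .
\end{equation}
Indeed, let $k$ be the first index in the left-hand sum (an empty sum needs no proof). Then $F(x^k)-F(\ox)\le m(Ct)$ by \eqref{eq:KL} and \eqref{eq:res}, and $\eps_j^\nu\le\eps_k^\nu\le q_k^\nu\le t$ for all $j\ge k$. So \eqref{eq:key} follows from \eqref{eq:tail}.

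Now integrate \eqref{eq:key} over $(0,\infty)$ against $dt/t^2$. A term $a>0$ of either sum contributes $a\int_{a^\nu}^\infty dt/t^2=a^{1-\nu}$. Therefore
\[
\sum_{j\in K}q_j^{1-\nu}\ \le\ CM+2\sum_j\eps_j^{1-\nu}<\infty,
\]
and \eqref{eq:res} yields $\sum_{j\in K}\|x^{j+1}-x^j\|<\infty$.

Since $\ox$ is a cluster point, we can choose $N$ such that $\|x^N-\ox\|+\sum_{j\in K,\,j\ge N}\|x^{j+1}-x^j\|$ is less than the radius of $U$. By induction and the triangle inequality, every $k\ge N$ belongs to $K$. The sequence thus has finite length, and its limit is $\ox$.
\end{proof}

For a linear rate, the errors are tied to the earlier proximal displacements.

\begin{assumption}\label{ass:linear}
There are $\beta_j>0$ with $\overline\beta:=\sum_j\beta_j<\infty$ such that
$\eps_j^{1-\nu}\le\beta_j\|x^k-y^k\|^{\vartheta(p-1)}$ whenever $k\le j$.
\end{assumption}

\begin{theorem}[Linear convergence]\label{th:linear}
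Let Assumptions~\ref{ass:basic} and~\ref{ass:linear} hold, and let $F$ have KL exponent $\nu=\frac1{1+\vartheta}$ at some cluster point $\ox$ of $\{x^k\}$. Then $\{x^k\}$ converges R-linearly to the proximal fixed point $\ox$.
\end{theorem}
\begin{proof}
Since $\|x^k-y^k\|^{p-1}=\gamma\|g^k\|$, Assumption~\ref{ass:linear} and the subadditivity of $s\mapsto s^{1-\nu}$ give
\[
\Bigl(\sum_{j\ge k}\eps_j\Bigr)^{1-\nu}\le\sum_{j\ge k}\eps_j^{1-\nu}\le\overline\beta\gamma^\vartheta(q_k/\hr)^{1-\nu}.
\]
Thus $\sum_{j\ge k}\eps_j=O(q_k)$, and \eqref{eq:summable} holds, so $x^k\to\ox$ by Theorem~\ref{th:global}. For large $k$, Lemma~\ref{lem:KL} and \eqref{eq:res} then give $F(x^k)-F(\ox)\le(cC)^{1/\nu}q_k$. By \eqref{eq:tail}, there is $B>1$ such that, for large $k$,
\[
T_k:=\sum_{j\ge k}q_j\le Bq_k=B(T_k-T_{k+1}).
\]
Hence $q_k\le T_k=O(\lambda^k)$ with $\lambda:=1-1/B$, and $\|x^k-\ox\|\le C\sum_{j\ge k}q_j^{1-\nu}=O(\lambda^{(1-\nu)k})$.
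\end{proof}

It remains to check that the hypotheses of \cite{ItsDEAL} imply ours. The next statement consists of the two theorems of \cite[Section~4.5]{ItsDEAL}, with some hypotheses omitted. The originals also assume the two-sided KL inequality and quasi-additivity, and they assume the hypotheses of (a) in (b).

\begin{corollary}[The theorems of Kabgani and Ahookhosh]\label{cor:original}
Let Assumption~\ref{ass:basic} hold, and let $\Omega$ be the set of cluster points of $\{x^k\}$.
\begin{enumerate}
\item Let $F$ have the KL property on $\Omega$ with desingularizing function $\phi:[0,\eta)\to[0,+\infty)$, and set
\[
w_k:=2\hr\Bigl(\frac{2^{2-p}}\gamma\Bigr)^{1+\vartheta}\sum_{j\ge k}\delta_j^{(p-1)(1+\vartheta)}+2\sum_{j\ge k}\eps_j .
\]
If $w_{k_0}<\eta$ and $\sum_{k\ge k_0}\phi'(w_k)^{-\vartheta}<\infty$ for some $k_0$, then $\{x^k\}$ converges to a proximal fixed point.
\item Let $F$ have KL exponent $\frac1{1+\vartheta}$ on $\Omega$. Let $\{\beta_k\}$ be positive and non-increasing, with $\sum_k\beta_k<\infty$ and $\sum_k\beta_k^{1/(\vartheta(p-1))}<\infty$. If, for all $k$,
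\[
\max\Bigl\{\eps_k^{\frac{\vartheta}{1+\vartheta}},\ \delta_k^{\vartheta(p-1)}\Bigr\}\le\min_{0\le i\le j\le k}\beta_j\|x^i-y^i\|^{\vartheta(p-1)},
\]
then $\{x^k\}$ converges R-linearly to a proximal fixed point.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $k\ge k_0$ with $\eps_k>0$, so that $0<w_k<\eta$. A weighted geometric mean of two numbers is at most their sum. Using this, $\eps_k\le w_k-w_{k+1}$, and the concavity of $\phi$, we get
\begin{align*}
\eps_k^{1-\nu}=\bigl(\eps_k\phi'(w_k)\bigr)^{1-\nu}\bigl(\phi'(w_k)^{-\vartheta}\bigr)^{\nu}
&\le\eps_k\phi'(w_k)+\phi'(w_k)^{-\vartheta}\\
&\le\phi(w_k)-\phi(w_{k+1})+\phi'(w_k)^{-\vartheta}.
\end{align*}
Summation gives \eqref{eq:summable}, and Theorem~\ref{th:global} applies.

(b) Taking $j=k$ in the minimum gives Assumption~\ref{ass:linear}, and Theorem~\ref{th:linear} applies.
\end{proof}

The following example is not needed for the proofs above. It shows that \eqref{eq:summable} is the right condition in the quadratic case. For random reshuffling, a divergent run with summable errors is given in \cite[Proposition~4.4]{MPA26}.

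\begin{example}[Sharpness of the error condition]\label{ex:sharp}
Let $p=2$ and $\gamma=\vartheta=1$. On $\R^2$, let $\varphi(u,v)=u^2/2$ if $|v|\le1$, and $\varphi(u,v)=+\infty$ otherwise. Take any non-increasing summable sequence $\{\eps_k\}\subset(0,\frac14]$ with $\sum_k\sqrt{\eps_k}=\infty$. Then Algorithm~\ref{alg:deal} has a divergent run that satisfies Assumption~\ref{ass:basic}, although $F$ has KL exponent $\frac12$ at each of its cluster points. The run is constructed in Appendix~\ref{app:sharp}.
\end{example}

\section{Concluding remarks}\label{sec:conc}
We derived both convergence theorems for ItsDEAL from the summed descent inequality \eqref{eq:tail}. Applying it at the first passage below each threshold gives finite length, and applying it at each iteration gives the linear rate. The results apply to every instance of Algorithm~\ref{alg:deal}, including those constructed in \cite{ItsDEAL}.

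The proof of finite length uses the algorithm only through \eqref{eq:res}, \eqref{eq:tail}, and the inequalities $\eps_{k+1}\le\eps_k\le q_k$. In particular, the tolerances $\delta_k$ play no role. The monotonicity of $\{\eps_k\}$, which is a standing assumption in \cite{ItsDEAL}, is used in \eqref{eq:key}. We make no claim about methods with vanishing step-sizes, such as those in \cite{LMQ23,MPA26,QMLM24,XLP26}.

\appendix

\section{Deferred proofs of Section~\ref{sec:home}}
\subsection{Proof of Theorem~\ref{th:home}}\label{app:home}
\begin{proof}
(a) Let $\|x\|<r$, and let $y$ satisfy $\varphi(y)+h(x-y)\le\varphi(0)+h(x)$. Inserting $\varphi(y)\ge\ell_0-\ell\|y\|^p$ and $\|x-y\|^p\ge2^{1-p}\|y\|^p-\|x\|^p$, we find
\[
(2^{1-p}-\ell p\gamma)\|y\|^p\le2r^p+p\gamma(\varphi(0)-\ell_0),
\]
i.e., $\|y\|\le\tau$. Since $\varphi$ is lsc, $P(x)$ is nonempty, and its elements have norm at most $\tau$. This step does not use $\kappa>0$, so it is valid for every radius. Hence $F$ is finite, and $P$ is nonempty-valued and bounded on bounded sets. For any $x,x'\in\R^n$, $z\in P(x)$, and $z'\in P(x')$, the definition of $F$ gives
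\begin{equation}\label{eq:sandwich}
h(x'-z')-h(x-z')\le F(x')-F(x)\le h(x'-z)-h(x-z).
\end{equation}
As $h$ is Lipschitz on bounded sets, $F$ is continuous.

(b) Let $x,x'\in\mb(0;r)$, $z\in P(x)$, and $z'\in P(x')$. Put $u:=x-z$, $u':=x'-z'$, $\Delta x:=x'-x$, and $\Delta z:=z'-z$. It suffices to show that $\kappa\|\Delta z\|\le\|\Delta x\|$. This is clear if $u=u'$, because $\kappa\le1$, so let $u\ne u'$.

For $v\ne0$, the Jacobian $J'(v)=\|v\|^{p-2}\bigl(I-(2-p)vv^\top/\|v\|^2\bigr)$ is symmetric, with eigenvalues between $(p-1)\|v\|^{p-2}$ and $\|v\|^{p-2}$. Integrating it along the segment from $u$ to $u'$ gives $J(u')-J(u)=H(\Delta x-\Delta z)$, where $H$ is symmetric and
\[
(p-1)A\,I\preceq H\preceq A\,I,\qquad A:=\int_0^1\|u+s(u'-u)\|^{p-2}\,ds\ge(r+\tau)^{p-2}.
\]
This remains valid if the segment meets the origin, since the singularity is integrable for $p>1$.

By the optimality of $z$, the vector $\frac1\gamma J(u)+\rho z$ is a subgradient of the convex function $\varphi+\frac\rho2\|\cdot\|^2$ at $z$, and likewise for $z'$. Monotonicity of subgradients gives $\langle H(\Delta x-\Delta z),\Delta z\rangle\ge-\gamma\rho\|\Delta z\|^2$. Consequently,
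\[
\kappa A\|\Delta z\|^2\le\bigl((p-1)A-\gamma\rho\bigr)\|\Delta z\|^2\le\langle H\Delta x,\Delta z\rangle\le A\|\Delta x\|\|\Delta z\|,
\]
and cancelling $A$ proves the claim.

(c) Let $x'\to x\in\mb(0;r)$. Then $z'\to z$ by (b). Since $h$ is continuously differentiable, the mean value theorem shows that both bounds in \eqref{eq:sandwich} equal $\langle\nabla h(x-z),x'-x\rangle+o(\|x'-x\|)$. This proves \eqref{eq:grad}. Fact~\ref{fact:J} and (b) now give
\[
\|\nabla F(x')-\nabla F(x)\|\le\frac{2^{2-p}}\gamma\Bigl(1+\frac1\kappa\Bigr)^{p-1}\|x'-x\|^{p-1}\qquad\forall x,x'\in\mb(0;r).\qedhere
\]
\end{proof}

\section{Deferred proofs of Section~\ref{sec:deal}}
\subsection{Verification of Example~\ref{ex:sharp}}\label{app:sharp}
The function $\varphi$ is convex and nonnegative, so Theorem~\ref{th:home} applies with $\rho=\frac12$, $\ell=\ell_0=0$, and any $r$. Here
\[
F(u,v)=\tfrac14u^2+\tfrac12\max\{|v|-1,0\}^2\le\|\nabla F(u,v)\|^2 .
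\]
Thus $F$ has KL exponent $\frac12$ at each minimizer. It is also coercive, so $\mathcal S\subseteq\mb(0;r)$ for large $r$.

Define $x^k:=(u_k,v_k)$ by $u_k:=(-1)^k\sqrt{\eps_{k+1}}$, $v_0:=0$, and $v_{k+1}:=v_k\pm|u_k|$. The sign is $+$ until $v_k\ge\frac12$, then $-$ until $v_k\le-\frac12$, and so on. Since $\sum_k|u_k|=\infty$, the sign changes infinitely often, and $\{x^k\}$ diverges. Since $|u_k|\le\frac12$, we have $|v_k|\le1$. As $u_k\to0$, all cluster points minimize $F$.

Take $y^k=P(x^k)$, $\delta_k=0$, $\mu=\frac14$, $\alpha_k=1$, and $d^k=x^{k+1}-x^k$. Then $g^k=(u_k/2,0)$ and $f_k=\|g^k\|^2=\eps_{k+1}/4$. Because $u_ku_{k+1}\le0$ and $|u_{k+1}|\le|u_k|$, we obtain
\[
\langle g^k,d^k\rangle\le-2\|g^k\|^2,\qquad\|d^k\|\le6\|g^k\|,\qquad f_{k+1}\le f_k=f_k-4\|g^k\|^2+\eps_{k+1}.
\]
Moreover, $x^k\in\mathcal S$, since $F(x^k)=f_k\le f_0$. Hence $\{x^k\}$ is a run of Algorithm~\ref{alg:deal} with $c_1=2$, $c_2=6$, $\varrho=\varsigma=1$, and $\hr=4$.\qed

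\end{document}
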